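# Pinches and Pinwheels: When the Heaviside Step Reformulation of a Filippov System Is Exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** A piecewise smooth system can be written as a dynamic complementarity system by expressing its Filippov multipliers as products of set-valued Heaviside step functions. This paper determines when the resulting right-hand side is the whole Filippov set. For any number of transversal switching surfaces and any state dimension, there are exactly two kinds of obstruction, which we call pinches and pinwheels. Both are attached to a pair of opposite base regions and can be detected by linear programming. Pinches occur as minimal obstructions in every codimension $k\ge2$, and pinwheels in every codimension $k\ge3$. The result rests on a characterization of the multi-affine maps that send every face of a cube onto a convex set. We also classify the region geometries for which the reformulation is exact for all vector fields.

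*Keywords:* Filippov systems, Heaviside step functions, multi-affine maps, differential inclusions, complementarity systems

## 1. Introduction

Let $\gamma$ be the set-valued step function,
$$
\gamma(y)=\{0\}\ \ (y<0),\qquad \gamma(0)=[0,1],\qquad \gamma(y)=\{1\}\ \ (y>0).
$$
Suppose that the regions of a Piecewise Smooth System (PSS) are described by the signs of switching functions $\psi_1,\dots,\psi_{n_\psi}$. The indicator of each region is then a multi-affine polynomial in the selections $\alpha_j\in\gamma(\psi_j(x))$. Weighting the vector fields with these polynomials gives a set $\mathcal F_{\mathrm H}(x,u)$ of velocities, which is contained in the Filippov set $\mathcal F_{\mathrm F}(x,u)$ [4].

Nurkanović, Pozharskiy, Frey and Diehl [13] turn $\dot x\in\mathcal F_{\mathrm H}(x,u)$ into a Dynamic Complementarity System (DCS) and develop a high-accuracy method for its simulation and optimal control. Their DCS has $2n_\psi$ complementarity constraints, whereas Stewart's reformulation [15] has $2^{n_\psi}$. They also allow regions to be unions of base regions, which reduces the size further.

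The equality $\mathcal F_{\mathrm H}=\mathcal F_{\mathrm F}$ is stated in [13, Proposition 5], but the proof given there establishes one inclusion only. The other can fail, and then the two reformulations can assign different optimal values to the same problem. We therefore ask: **for which vector fields, and for which unions of base regions, is the step reformulation exact?**

The possibility of a strict inclusion is well known. Multi-affine weights are used to select sliding motions in [2, 3], and Jeffrey [8] calls their image the canopy. For two switching surfaces, its geometry is analyzed in [10]. For gene regulatory networks, the two solution concepts are compared in [11]. Acary, de Jong and Brogliato [1] prove that they agree under a sufficient structural condition, in which each step function enters only one rate equation.

The underlying geometric question also arises in robust control, through the mapping theorem [19]. For maps into the plane, Hollot and Xu [7] proposed a convexity test based on the edges of the convex hull. The planar problem was studied further by Polyak [14] and by Tsing and Tits [17], who give sufficient conditions and a generic criterion. Multi-affine images in higher dimensions appear as payoff regions of games [18]. We know of no earlier necessary and sufficient criterion in arbitrary dimension. Genericity cannot be assumed here, since in dimension three or more exactness is itself nongeneric.

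**Contributions.** We prove that a multi-affine map sends every face of a cube onto a convex set if and only if no face is a pinch or a pinwheel (Theorem 7). In a pinch, some linear functional is maximized at exactly two opposite vertices. In a pinwheel, it is maximized at all vertices except two opposite ones. Each case includes a dimension condition. This characterizes exactness for given vector fields (Theorem 10) and for all vector fields on given regions (Theorem 12). For locally connected regions, the latter holds if and only if any two regions that touch also share a wall there. Finally, we show that no member of either family of obstructions can be omitted (Proposition 14).

**Outline.** Section 2 introduces the two sets and the two obstructions. Section 3 proves the geometric theorem. Sections 4 and 5 apply it to given and to arbitrary vector fields, and Section 6 treats sharpness.

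**Notation.** We write $\operatorname{conv}$, $\operatorname{aff}$, $\operatorname{ri}$ and $\operatorname{rbd}$ for convex hull, affine hull, relative interior and relative boundary. Faces of a polytope are nonempty and include the polytope itself. A face $\Phi$ of a cube has vertex set $V(\Phi)$. Its *free* coordinates are those that are not constant on it. Two vertices of $\Phi$ are *opposite* if they differ in every free coordinate. The unit vectors are $e_i$, and $\mathbf 1$ is the vector of ones.

## 2. Piecewise smooth systems and their two set-valued extensions

Section 2.1 expresses both velocity sets through one multi-affine map. Section 2.2 presents two examples in which they differ and extracts the general definitions.

### 2.1. The Filippov set and the Heaviside set

Let $\psi:\mathbb R^{n_x}\to\mathbb R^{n_\psi}$ be continuously differentiable. For $v\in\{0,1\}^{n_\psi}$, the base region $\tilde R_v$ consists of the points with $(2v_j-1)\psi_j(x)>0$ for all $j$. A *labeling* $c:\{0,1\}^{n_\psi}\to\mathcal J$ defines the regions $R_i=\bigcup_{c(v)=i}\tilde R_v$. The PSS is $\dot x=f_i(x,u)$ on $R_i$, where each $f_i$ is continuous on $\mathbb R^{n_x}\times\mathbb R^{n_u}$. Put
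$$
\mathcal K(x)=\{j\mid\psi_j(x)=0\},\qquad \mathcal J(x)=\{i\mid x\in\overline{R_i}\},\qquad Q_x=\prod_j\gamma(\psi_j(x)).
$$
The set $Q_x$ is a face of $[0,1]^{n_\psi}$ of dimension $|\mathcal K(x)|$. With
$$
\theta_i(\alpha)=\sum_{c(v)=i}\ \prod_j\alpha_j^{v_j}(1-\alpha_j)^{1-v_j},\qquad g_{x,u}(\alpha)=\sum_{i\in\mathcal J}\theta_i(\alpha)f_i(x,u),
$$
the two sets are
$$
\mathcal F_{\mathrm H}(x,u)=g_{x,u}(Q_x),\qquad \mathcal F_{\mathrm F}(x,u)=\operatorname{conv}\{f_i(x,u)\mid i\in\mathcal J(x)\}.
$$
We call the step reformulation *exact* if they agree for all $(x,u)$.

**Assumption 1.** For every $x$, the gradients $\nabla\psi_j(x)$, $j\in\mathcal K(x)$, are linearly independent.

This assumption is in force throughout. Without it, $\theta(\alpha)$ may give weight to a region that does not touch $x$, and even $\mathcal F_{\mathrm H}\subseteq\mathcal F_{\mathrm F}$ may fail.

**Lemma 2.** *For $x'$ near $x$, the cube $Q_{x'}$ is a face of $Q_x$. Every face of $Q_x$ arises in this way for points $x'$ arbitrarily close to $x$. In particular, $\mathcal J(x)=c(V(Q_x))$.*

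*Proof.* The nonvanishing switching functions keep their signs near $x$. The vanishing ones are part of a local coordinate system, so they take every sign pattern in $\{-,0,+\}^{\mathcal K(x)}$ in every neighborhood of $x$. ∎

Now let $g:Q\to\mathbb R^d$ be any multi-affine map on a cube $Q$, that is, a map that is affine in each coordinate separately. For a face $\Phi$ define
$$
P_\Phi=\operatorname{conv}g(V(\Phi)),\qquad Y_\Phi=\bigcup_{\Psi\text{ facet of }\Phi}P_\Psi .
$$
If $\alpha\in\operatorname{ri}\Phi$, then $g(\alpha)$ is a convex combination of the points $g(v)$, $v\in V(\Phi)$, with all weights positive. Hence $\operatorname{conv}g(\Phi)=P_\Phi$, which is the mapping theorem [19]. By Lemma 2, $\mathcal F_{\mathrm F}=\operatorname{conv}\mathcal F_{\mathrm H}$. Thus exactness means that $\mathcal F_{\mathrm H}$ is everywhere convex.

### 2.2. Two ways in which exactness fails

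**Example 1 (Pinch).** Let $\psi(x)=(x_1,x_2)$ and
$$
\dot x=(1-2\alpha_1,\ 1-2\alpha_2,\ \alpha_1\alpha_2),\qquad x(0)=0 .
$$
In both extensions $x_1=x_2=0$ for all $t\geq0$. The step reformulation forces $\alpha_1=\alpha_2=1/2$, so $\dot x_3=1/4$. The Filippov extension allows every $\dot x_3\in[0,1/2]$. The minimum of $x_3(1)$ is therefore $1/4$ in one model and $0$ in the other. The four vector fields span a tetrahedron, and $\mathcal F_{\mathrm H}$ misses the interiors of the two edges that join opposite base regions.

**Example 2 (Pinwheel).** Let $\psi(x)=x\in\mathbb R^3$, $1/4<\rho<1/3$, and
$$
\dot x_i=(1-\alpha_i)\alpha_{i+1}-\rho,\qquad i\in\mathbb Z/3\mathbb Z .
$$
Every facet of $[0,1]^3$ is mapped onto a triangle, so the two sets agree at every $x\ne0$. The origin is an equilibrium of the Filippov system, because $\rho\mathbf 1\in\operatorname{conv}\{0,e_1,e_2,e_3\}$. It is not an equilibrium of the step reformulation, because $\prod_i(1-\alpha_i)\alpha_{i+1}\le4^{-3}<\rho^3$.

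To generalize these examples, call a set $M\subseteq V(\Phi)$ *exposed* if, for some $w\in\mathbb R^d$, it is the set of all maximizers of $w^\top g(v)$ over $v\in V(\Phi)$.

**Definition 3.** Let $\Phi$ be a face of dimension $k$.

- $\Phi$ is a *pinch* of $g$ if $k\ge2$ and there are opposite vertices $z,\bar z$ such that $M=\{z,\bar z\}$ is exposed and $g(z)\ne g(\bar z)$.
- $\Phi$ is a *pinwheel* of $g$ if $k\ge3$ and there are opposite vertices $z,\bar z$ such that $M=V(\Phi)\setminus\{z,\bar z\}$ is exposed and $\dim\operatorname{conv}g(M)\ge k-1$.

**Lemma 4.** *If $\Phi$ is a pinch or a pinwheel, then $\operatorname{rbd}P_\Phi\not\subseteq g(\Phi)$. In particular, $g(\Phi)$ is not convex.*

*Proof.* The set $G=\operatorname{conv}g(M)$ is a proper face of $P_\Phi$. By positivity of the weights, its preimage in $\Phi$ is the union of the faces whose vertices all lie in $M$. For a pinch, this preimage consists of two points, while $G$ is a nondegenerate segment. For a pinwheel, every facet of $\Phi$ contains $z$ or $\bar z$. The preimage then has dimension at most $k-2$, and a polynomial map cannot send it onto $G$. ∎

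## 3. Multi-affine maps whose faces have convex images

This section shows that there are no other obstructions.

### 3.1. Main ideas

Suppose that the facets of $\Phi$ have convex images that do not cover $P_\Phi$. A smallest uncovered face $G$ of $P_\Phi$ contains a cavity enclosed by these images. We inscribe a largest ellipsoid in the cavity. It has at least $\dim G+1$ contact points, and each facet image contains at most one of them.

A $k$-dimensional cube has only $2k$ facets, and counting them leaves three possibilities: $\dim G=1$, $k-1$ or $k$. The first gives a pinch and the second a pinwheel. In the third, a degree argument shows that the interior of $\Phi$ fills the cavity.

### 3.2. Contact points of a cavity

The next lemma adapts the extremal ellipsoid argument of John [9] to a nonconvex cavity.

**Lemma 5.** *Let $G\subset\mathbb R^p$ be a $p$-dimensional polytope, $p\geq1$. Let $C_1,\dots,C_N\subseteq G$ be compact convex sets whose union $C$ contains $\partial G$ and differs from $G$. Then there are distinct points $q_1,\dots,q_m\in C$, with $m\ge p+1$, and nonconstant affine functions $\ell_1,\dots,\ell_m$ such that:*

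*(a) $\ell_i(q_i)=0$ for all $i$, and $\sum_i\ell_i\equiv1$;*

*(b) each $C_s$ contains at most one $q_i$, and if $q_i\in C_s$, then $\ell_i\le0$ on $C_s$;*

*(c) if $m=p+1$, the $\ell_i$ are the barycentric coordinates of a simplex.*

*Proof.* The set $U=G\setminus C$ is nonempty, bounded and open. By compactness it contains an open ellipsoid of maximal volume. After an affine change of coordinates, this ellipsoid is the open unit ball $B$.

Each $C_s$ meets $\overline B$ in at most one point, since the midpoint of two such points would lie in $B$. Let $q_1,\dots,q_m$ be the points of $C\cap\overline B$. If $q_i\in C_s$, then $q_i$ is the point of least norm in $C_s$. Hence $q_i^\top y\ge1$ for all $y\in C_s$.

Suppose that a unit vector $w$ satisfies $q_i^\top w\le0$ for all $i$. For small $\varepsilon>0$, the set $B+[0,2\varepsilon]w$ then avoids $C$. Indeed, its points satisfy $q_i^\top y<1$ for all $i$, and the sets $C_s$ that miss $\overline B$ have positive distance from it. Since $B+[0,2\varepsilon]w$ is connected and avoids $\partial G$, it lies in $U$. It contains the ellipsoid
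$$
\{y+\varepsilon(1+w^\top y)w\mid y\in B\},
$$
whose volume is $(1+\varepsilon)\operatorname{vol}B$. This contradicts maximality.

It follows that $0$ is an interior point of $\operatorname{conv}\{q_1,\dots,q_m\}$. Thus $m\ge p+1$, and $\sum_ia_iq_i=0$ for some $a_i>0$ with $\sum_ia_i=1$. The functions $\ell_i(y)=a_i(1-q_i^\top y)$ satisfy (a) and (b). If $m=p+1$, they vanish on the facets of the simplex polar to $\operatorname{conv}\{q_i\}$ and sum to one, which gives (c). ∎

### 3.3. Induction over the faces

We use the Brouwer degree modulo two, cf. [6, Chapter 2]. For a continuous map $h$ from a $k$-dimensional face $\Phi$ to a $k$-dimensional affine space, $\deg_2(h,\Phi,y)$ is defined when $y\notin h(\operatorname{rbd}\Phi)$. It has the following standard properties.

- If it equals one, then $y\in h(\Phi)$.
- It is invariant under homotopies that avoid $y$ on $\operatorname{rbd}\Phi$.
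- For smooth $h$ and a regular value $y$, it is the parity of the number of preimages of $y$.
- For smooth $h$, it is the parity of the number of points of $\operatorname{rbd}\Phi$ mapped to a given ray from $y$, provided these lie in relative interiors of facets and the crossings are transversal.

**Proposition 6.** *Suppose that no face of $Q$ is a pinch or a pinwheel of $g$. Then every face $\Phi$ of dimension $k\ge1$ satisfies:*

*(a) $g(\Phi)=P_\Phi$;*

*(b) if $Y_\Phi\ne P_\Phi$, then $\dim P_\Phi=k$, $\operatorname{rbd}P_\Phi\subseteq Y_\Phi$, and $\deg_2(g,\Phi,y)=1$ for all $y\in P_\Phi\setminus Y_\Phi$, the degree being taken in $\operatorname{aff}P_\Phi$.*

*Proof.* The case $k=1$ is immediate. Let $k\ge2$, assume both claims for the proper faces of $\Phi$, and write $P=P_\Phi$ and $Y=Y_\Phi$. By (a), $Y=g(\operatorname{rbd}\Phi)$, and $\dim P_\sigma\le\dim\sigma$ for every proper face $\sigma$. If $Y=P$, there is nothing more to prove, so assume $Y\ne P$.

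For $y\in Y$, choose a face $\sigma(y)$ of $\Phi$ of least dimension with $y\in P_{\sigma(y)}$. It is a proper face. Either it is a vertex, or $y\notin Y_{\sigma(y)}$ and (b) applies to it. In both cases,
$$
y\in\operatorname{ri}P_{\sigma(y)},\qquad \dim P_{\sigma(y)}=\dim\sigma(y). \tag{1}
$$
In particular, every face of $P$ that contains $y$ contains $P_{\sigma(y)}$.

Let $G$ be a face of $P$ of least dimension that is not contained in $Y$, and put $p=\dim G$. Then $\operatorname{rbd}G\subseteq Y$. The vertices of $P$ lie in $Y$, and $Y$ is a finite union of polytopes of dimension at most $k-1$. Hence $1\le p\le k$. The set
$$
M=\{v\in V(\Phi)\mid g(v)\in G\}
$$
is exposed, and $G=\operatorname{conv}g(M)$.

*Step 1: if $p=1$, then $\Phi$ is a pinch.* A point $y\in G\setminus Y$ splits $M$ into two nonempty sets $M^-$ and $M^+$, according to the side of $y$ on which $g(v)$ lies. If $v^-\in M^-$ and $v^+\in M^+$ lay in a common facet $\Psi$, we would have $y\in P_\Psi\subseteq Y$. So every such pair is opposite. Each vertex has only one opposite vertex, so $M^-$ and $M^+$ are singletons. Their images differ, and $\Phi$ is a pinch.

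*Step 2: if $2\le p\le k-1$, then $\Phi$ is a pinwheel.* Apply Lemma 5 in $\operatorname{aff}G$ to the sets $P_\Psi\cap G$, where $\Psi$ runs over the $2k$ facets of $\Phi$. Put $\sigma_i=\sigma(q_i)$.

We have $P_{\sigma_i}\subseteq P_\Psi\cap G$ for any facet $\Psi\supseteq\sigma_i$. Hence $\ell_i\le0$ on $P_{\sigma_i}$, with equality at the relative interior point $q_i$. So $\ell_i$ vanishes on $P_{\sigma_i}$, and (1) gives $\dim\sigma_i\le p-1$.

The face $\sigma_i$ lies in $k-\dim\sigma_i$ facets. By Lemma 5(b), no facet is counted for two different indices $i$. Therefore
$$
(p+1)(k-p+1)\ \le\ \sum_{i=1}^m(k-\dim\sigma_i)\ \le\ 2k. \tag{2}
$$
The left-hand side equals $2k+(p-1)(k-p-1)$. Thus $p=k-1$, and equality holds throughout (2). It follows that $m=k$, that every $\sigma_i$ has dimension $k-2$, and that every facet $\Psi$ contains exactly one $\sigma_i$. Denote its index by $i(\Psi)$.

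We encode these incidences by a graph, as is customary for Boolean formulas in which each variable occurs twice, cf. [16]. Its nodes are $1,\dots,k$. For a free coordinate $j$, let $\Psi_j^b$ be the facet $\{\alpha_j=b\}$, and let edge $j$ join $i(\Psi_j^0)$ to $i(\Psi_j^1)$. These nodes differ because the two facets are disjoint. Every node has degree two, so the graph is a disjoint union of cycles of length at least two.

Identify $v\in V(\Phi)$ with the orientation in which each edge $j$ points to $i(\Psi_j^{v_j})$. There are two cases.

- If some node $i$ is a sink, then $v$ lies in both facets containing $\sigma_i$. Hence $v\in\sigma_i$, and $v\in M$.
- If there is no sink, each cycle is oriented coherently, and every node has an incoming edge. For each $i$, the vertex $v$ then lies in a facet with index $i$. If $v$ belonged to $M$, we would get $\ell_i(g(v))\le0$ for all $i$, contradicting $\sum_i\ell_i\equiv1$.

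Thus $V(\Phi)\setminus M$ consists precisely of the coherent orientations. It remains to show that there is only one cycle.

Every facet contains a coherent orientation, so no facet has all its vertices in $M$. For $y\in Y\cap G$, all vertices of $\sigma(y)$ lie in $M$, and hence $\dim\sigma(y)\le k-2$. Consequently, each convex set $P_\Psi\cap G$ has dimension at most $k-2$. It contains $P_{\sigma_{i(\Psi)}}$, which spans the hyperplane $\{\ell_{i(\Psi)}=0\}$ of $\operatorname{aff}G$. Therefore
$$
\ell_{i(\Psi)}=0\quad\text{on }P_\Psi\cap G. \tag{3}
$$
Since $\operatorname{rbd}G\subseteq Y$, every facet of $G$ lies in one of the $k$ hyperplanes $\{\ell_i=0\}$. As $G$ has at least $k$ facets, it is a bounded cell of their arrangement. By Lemma 5(c), the only such cell is the simplex with barycentric coordinates $\ell_1,\dots,\ell_k$.

Suppose that a cycle has node set $Z$ with $r=|Z|<k$. Let $y\in G$ have $\ell_i(y)=1/r$ for $i\in Z$ and $\ell_i(y)=0$ otherwise. It lies in a proper face of $G$ of dimension $r-1$. So $y\in Y$ and $\dim\sigma(y)\le r-1$. The cycle has $r$ edges, so one of the corresponding coordinates is constant on $\sigma(y)$. Hence $y\in P_\Psi\cap G$ for a facet with $i(\Psi)\in Z$, contradicting (3).

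There is thus a single cycle. Its two coherent orientations are opposite vertices $z,\bar z$, and $M=V(\Phi)\setminus\{z,\bar z\}$. Since $\dim G=k-1\geq2$, the face $\Phi$ is a pinwheel.

*Step 3: the case $p=k$.* By Steps 1 and 2 and the hypothesis, this is the only possible case. Each facet $G'$ of $G$ is the union of the finitely many polytopes $P_{\sigma(y)}$, $y\in G'$. One of them has dimension $k-1$. We can therefore select a facet $\Psi(G')$ of $\Phi$ such that
$$
P_{\Psi(G')}\subseteq G',\qquad \dim P_{\Psi(G')}=k-1 .
$$
Different facets $G'$ select different facets of $\Phi$. At least $k+1$ are selected, so two of them are opposite. These two contain all vertices of $\Phi$, and hence $G=P$. This proves $\dim P=k$ and $\operatorname{rbd}P\subseteq Y$.

Fix $y\in P\setminus Y$. At most $k-1$ facets of $\Phi$ are unselected. In $\operatorname{aff}P$, separate $y$ strictly from the image of each of them by a hyperplane. Some nonzero direction is parallel to all these hyperplanes. The ray from $y$ in this direction misses the unselected images, and by compactness so do all nearby rays.

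The exit points of these rays fill a nonempty relatively open subset of $\operatorname{rbd}P$. By Sard's theorem, we can choose a ray whose exit point $y'$ has three properties:

- it lies in the relative interior of a facet $G'$;
- it avoids $Y_{\Psi(G')}$, which has dimension at most $k-2$;
- it is a regular value of $g:\Psi(G')\to\operatorname{aff}G'$.

This ray meets $Y$ exactly at $y'$, and $\Psi(G')$ is the only facet whose image contains $y'$. By (b) for $\Psi(G')$, the point $y'$ has an odd number of preimages. All of them lie in $\operatorname{ri}\Psi(G')$ and are transversal crossings of the ray. Thus $\deg_2(g,\Phi,y)=1$, which proves (b). It also gives $y\in g(\Phi)$, and (a) follows. ∎

### 3.4. The characterization

**Theorem 7.** *For a multi-affine map $g:Q\to\mathbb R^d$, the following are equivalent.*

*(i) The set $g(\Phi)$ is convex for every face $\Phi$.*

*(ii) $\operatorname{rbd}P_\Phi\subseteq Y_\Phi$ for every face $\Phi$.*

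*(iii) No face is a pinch or a pinwheel of $g$.*

*(iv) Every continuous $h:Q\to\mathbb R^d$ with $h(\Phi)\subseteq P_\Phi$ for all faces satisfies $h(\Phi)=P_\Phi$ for all faces.*

*Proof.* (i)⇒(ii). Positivity of the weights gives $g(\operatorname{ri}\Phi)\subseteq\operatorname{ri}P_\Phi$. Hence $\operatorname{rbd}P_\Phi\subseteq g(\operatorname{rbd}\Phi)\subseteq Y_\Phi$.

(ii)⇒(iii). Otherwise, let $\Phi$ be a pinch or pinwheel of least dimension. Proposition 6, applied to its facets, gives $Y_\Phi\subseteq g(\Phi)$. Then (ii) contradicts Lemma 4.

(iii)⇒(iv). Given $y\in P_\Phi$, take a face $\sigma\subseteq\Phi$ of least dimension with $y\in P_\sigma$. If $\sigma$ is a vertex, then $h(\sigma)=\{y\}$. Otherwise $y\notin Y_\sigma$. The straight-line homotopy from $g$ to $h$ maps $\operatorname{rbd}\sigma$ into $Y_\sigma$. Proposition 6 then gives $\deg_2(h,\sigma,y)=1$, so $y\in h(\sigma)$.

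(iv)⇒(i). Take $h=g$. ∎

Condition (iii) is a finite test. Two vertices are opposite in exactly one face, and for each pair the test needs two linear feasibility problems and one rank computation. For rational data, it therefore runs in time polynomial in the size of the table of vertex values. Condition (iv) says that if the product formula attains all velocities, then so does every continuous interpolation that respects the faces.

**Remark 8.** Condition (ii) must be imposed on all faces. A boundary test for $Q$ alone is insufficient already in the plane, cf. [14, 17].

For an explicit example, label $v\in\{0,1\}^{4N}$ by $1,2,3,1$ according as $\sum_jv_j$ lies in $[0,N)$, $[N,2N)$, $[2N,3N)$ or $[3N,4N]$. The image of $\theta$ contains all three edges of the triangle $\operatorname{conv}\{e_1,e_2,e_3\}$. However, $\theta_i(\alpha)$ is the probability of label $i$ for independent bits with means $\alpha_j$. Their sum has variance at most $N$, and an open interval of length $N$ meets at most two labels. By Chebyshev's inequality, $\min_i\theta_i(\alpha)\le4/N$. For $N>12$, the barycenter is missed.

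**Remark 9.** Theorem 7 also holds on products of simplices, with pinches and pinwheels defined on the faces that are cubes. The same proof applies, because a $k$-dimensional product of simplices has the following properties.

- It has at most $2k$ facets, with equality only for the cube.
- A face of codimension $s$ lies in exactly $s$ facets.
- Unless it is a cube, any two vertices share a facet.
- Any $k+1$ facets together contain all vertices.

This covers reformulations that combine step functions with Stewart's simplex multipliers.

## 4. Exactness for given vector fields

We return to the PSS. By continuity, only the full cube $Q_x$ has to be inspected at each point.

**Theorem 10.** *The following are equivalent.*

*(a) The step reformulation is exact.*

*(b) For every $(x,u)$, the cube $Q_x$ is neither a pinch nor a pinwheel of $g_{x,u}$.*

*(c) For every control $u(\cdot)$ and every constant $b\in\mathbb R^{n_x}$, the inclusions $\dot x\in\mathcal F_{\mathrm H}(x,u)+b$ and $\dot x\in\mathcal F_{\mathrm F}(x,u)+b$ have the same absolutely continuous solutions.*

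*Proof.* Lemma 4 gives (a)⇒(b). For the converse, we show by induction on $|\mathcal K(x)|$ that $g_{x,u}(Q_x)$ is convex. This is clear when $|\mathcal K(x)|\le1$.

Let $\Phi$ be a proper face of $Q_x$. By Lemma 2, $\Phi=Q_{x_n}$ for a sequence $x_n\to x$. The sets $g_{x_n,u}(\Phi)$ are convex by induction and converge to $g_{x,u}(\Phi)$ in the Hausdorff metric. So $g_{x,u}(\Phi)$ is convex, and by Lemma 4 the face $\Phi$ is neither a pinch nor a pinwheel of $g_{x,u}$. The same holds for $Q_x$ by (b), and Theorem 7 completes the induction.

Clearly (a) implies (c). If $y\in\mathcal F_{\mathrm F}(x_0,u_0)\setminus\mathcal F_{\mathrm H}(x_0,u_0)$, take $u\equiv u_0$ and $b=-y$. Then $x\equiv x_0$ solves only the Filippov inclusion, so (c) fails. ∎

The shift $b$ in (c) is needed. A particular system may cross an intersection without sliding on it, so that the missing velocities play no role.

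Away from degenerate configurations, the test reduces to codimension two.

**Corollary 11.** *Suppose that, for every $(x,u)$ and every two-dimensional face of $Q_x$, any three of the four vertex values of $g_{x,u}$ are affinely independent. Then the reformulation is exact if and only if, whenever $|\mathcal K(x)|=2$, the four adjacent vector fields form a planar convex quadrilateral in their cyclic order.*

*Proof.* Under the hypothesis, a square is a pinch exactly when two opposite vertices are mapped to the ends of an edge of the convex hull. This happens unless the four values form a planar convex quadrilateral in cyclic order. So the condition is necessary.

Conversely, assume the condition. By Theorem 7 and the limit argument in the proof of Theorem 10, every square of every $Q_x$ has a convex image. It is therefore mapped onto such a quadrilateral.

If $Q_x$ were a pinwheel, a square through $z$ would have its other three vertices in $M$. Their images span the plane of the quadrilateral, which forces $z\in M$, a contradiction.

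Suppose that $Q_x$ is a pinch. Perturb $w$ so that $w^\top g_{x,u}$ differs on adjacent vertices, while $z$ and $\bar z$ remain above all other vertices. Orient each edge toward its larger value. The orientation is acyclic, and $z,\bar z$ are both sinks. Any two out-neighbors of a vertex lie in a square with it, and both have directed paths to the highest corner of that square. By Newman's lemma [12], a finite connected acyclic digraph in which any two out-neighbors of a node can reach a common node has only one sink. This is a contradiction, and Theorem 10 applies. ∎

## 5. Exactness for all vector fields

In modeling, the regions are often fixed while the vector fields vary with parameters and controls. We now classify the labelings that are exact for every choice of vector fields.

Call two opposite vertices $z,\bar z$ of a face of dimension at least two an *isolated pair* if no other vertex of that face has label $c(z)$ or $c(\bar z)$. For nonempty $I\subseteq\mathcal J$, put $\Delta_I=\operatorname{conv}\{e_i\mid i\in I\}$.

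**Theorem 12.** *For given $\psi$ and $c$, the following are equivalent.*

*(a) The reformulation is exact for all continuous vector fields $f_i$.*

*(b) It is exact for all constant vector fields $f_i$.*

*(c) $\theta(Q_x)=\Delta_{\mathcal J(x)}$ for every $x$.*

*(d) For every $x$ and every nonempty $I\subseteq\mathcal J(x)$, there are points $x'$ arbitrarily close to $x$ with $\mathcal J(x')=I$.*

*(e) Whenever $Q_x$ has an isolated pair $z,\bar z$, one has $c(z)=c(\bar z)$ and $|\mathcal J(x)|\le|\mathcal K(x)|$.*

*Proof.* We apply Theorem 7 to $g=\theta$ on each $Q_x$. Here $\theta(v)=e_{c(v)}$, and by Lemma 2 every face of $Q_x$ is some $Q_{x'}$. Write $k=|\mathcal K(x)|$.

The exposed sets are the nonempty unions of label classes. So $Q_x$ is a pinch exactly when it has an isolated pair with different labels. In the absence of pinches, it is a pinwheel exactly when $k\ge3$, it has an isolated pair with equal labels, and $|\mathcal J(x)|\ge k+1$. If the last two conditions hold with $k=2$, the other diagonal gives a pinch. Hence (c)⇔(e).

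Assume (c). The barycenter of $\Delta_I$ equals $\theta(\alpha)$, where $\alpha$ lies in the relative interior of some face of $Q_x$. That face carries exactly the labels in $I$, and Lemma 2 gives (d). Conversely, (d) says that every proper face of $\Delta_{\mathcal J(x)}$ equals $P_\Phi$ for a proper face $\Phi$ of $Q_x$. This gives condition (ii) of Theorem 7, and hence (c).

The implications (c)⇒(a)⇒(b) are immediate. Finally, suppose that (e) fails at $x$. Assumption 1 gives $n_x\ge k\geq2$.

- If $c(z)\ne c(\bar z)$, take $f_{c(z)}=e_1$, $f_{c(\bar z)}=e_2$, and all other fields zero. The vector $w=e_1+e_2$ exposes a pinch.
- Otherwise, take $f_{c(z)}=0$. There are at least $k$ further labels in $\mathcal J(x)$. Assign the fields $e_1,\dots,e_k$ to them surjectively. Then $w=e_1+\dots+e_k$ exposes a pinwheel, or a pinch if $k=2$.

In both cases (b) fails by Lemma 4. ∎

Call the regions *locally connected* if, in every $Q_x$, the vertices with any given label induce a connected subgraph. Two regions *share a wall at $x$* if their labels occur at the two ends of an edge of $Q_x$.

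**Corollary 13.** *Locally connected regions satisfy the conditions of Theorem 12 if and only if, for every $x$, any two regions that touch $x$ share a wall at $x$. Whenever the conditions of Theorem 12 hold,*
$$
|\mathcal J(x)|\le|\mathcal K(x)|+1\qquad\text{for all }x. \tag{4}
$$

*Proof.* By (d), any two labels in $\mathcal J(x)$ are the only labels of some face of $Q_x$. This face contains an edge joining them. Conversely, an isolated pair with equal labels violates local connectedness, and one with different labels violates the wall condition. So (e) holds. The bound (4) follows from (c) by comparing dimensions. ∎

For regions that are boxes, the step from the wall condition to (4) corresponds to Zaks's bound for neighborly boxes [20], which rests on the Graham–Pollak theorem [5]. Corollary 13 gives it for arbitrary locally connected partitions.

If every base region has its own label, (4) fails as soon as two switching surfaces meet. Merging base regions can restore exactness, as the next example shows.

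**Example 3 (Hopping robot).** The time-freezing model in [13, Section 7.2] has three switching functions. Its labels are $c(0,0,1)=2$, $c(0,0,0)=3$, and $c(v)=1$ otherwise. These regions are locally connected, and the vertices labeled $2$ and $3$ are adjacent. A face containing one of them and a vertex labeled $1$ has $v_1$ or $v_2$ free, which provides a wall. Wherever Assumption 1 holds, the step reformulation of this model is therefore exact, for all parameters and controls.

## 6. Sharpness of the list of obstructions

Corollary 11 might suggest that intersections of bounded codimension always suffice. They do not, even when there are no pinches at all.

**Proposition 14.** *Let $\psi(x)=x\in\mathbb R^k$. There is a PSS with constant vector fields such that $\mathcal F_{\mathrm H}$ and $\mathcal F_{\mathrm F}$ differ only at the origin, and $Q_0$ is*

*(a) a pinch and not a pinwheel, for any $k\ge2$;*

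*(b) a pinwheel and not a pinch, for any $k\ge3$.*

*Proof.* (a) Assign the field $e_1$ to the vertex $0$, the field $e_2$ to $\mathbf 1$, and the zero field to all other vertices. Every proper face has a connected image contained in a line, so this image is convex. The full cube is a pinch. It is not a pinwheel, because proper faces of a triangle have dimension at most one.

(b) If $v_1=0$, let $a(v)\in\{1,\dots,k\}$ be the number of leading zeros of $v$. If $v_1=1$, let $b(v)$ be the position of its last zero, with $b(\mathbf 1)=1$. Define
$$
c(v)=\begin{cases}0,&v\in\{0,\mathbf 1\},\\ a(v),&v_1=0,\ v\ne0,\\ b(v),&v_1=1,\ v\ne\mathbf 1.\end{cases}
$$
Take $f_0=0$ and $f_i=e_i$ for $i=1,\dots,k$. All labels occur, and $w=\mathbf 1$ exposes a pinwheel. The fields are affinely independent, so every pinch or pinwheel comes from an isolated pair. By Theorem 7, it suffices to show that $\{0,\mathbf 1\}$ is the only isolated pair in any face.

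Let $z,\bar z$ be an isolated pair, and let $D$ be the set of coordinates in which they differ. Then $|D|\ge2$, and flipping any coordinate of $D$ in either vertex changes its label.

Suppose that $z_1=\bar z_1=0$, and put $a=\min\{a(z),a(\bar z)\}$. Flipping a coordinate beyond $a+1$ preserves one of the two labels, and the first $a$ coordinates agree. Hence $|D|\le1$, a contradiction. The case $z_1=\bar z_1=1$ is excluded in the same way, using the last zeros.

We may thus assume $z_1=0$ and $\bar z_1=1$. Put $a=a(z)$ and $b=b(\bar z)$. The same observation gives
$$
\emptyset\ne D\setminus\{1\}\subseteq\{b,\dots,a+1\},
$$
so $b\le a+1$. Since the two vertices agree outside $D$, as binary words they are
$$
z=0^a1^{k-a},\qquad \bar z=1\,0^{b-1}1^{k-b}.
$$
If $2\le a\le k-1$, flipping the first coordinate of $z$ preserves its label. Hence $a\in\{1,k\}$, and likewise $b\in\{1,k\}$. We have $a\ne b$ because $|D|\ge2$. The choice $(a,b)=(1,k)$ violates $b\le a+1$, since $k\geq3$. So $(a,b)=(k,1)$, that is, $z=0$ and $\bar z=\mathbf 1$. ∎

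For $k=3$, the construction in (b) is Example 2 up to a constant shift.

**Remark 15 (Restoring exactness).** When an obstruction is present, the Filippov set can be recovered without further complementarity constraints. Introduce multipliers $\vartheta$ and impose
$$
\dot x=\sum_i\vartheta_if_i(x,u),\qquad \sum_i\vartheta_i=1,\qquad 0\le\vartheta_i\le2^{n_\psi}\theta_i(\alpha),\qquad\alpha\in Q_x .
$$
The upper bound forces $\vartheta_i=0$ for $i\notin\mathcal J(x)$. At the center of $Q_x$, it is at least one for every $i\in\mathcal J(x)$. The admissible velocities are therefore exactly $\mathcal F_{\mathrm F}(x,u)$. The price is a set of additional inequalities and, in general, a nonunique $\alpha$.

## 7. Summary

For transversal switching surfaces, the Heaviside step reformulation reproduces the Filippov set everywhere if and only if no intersection carries a pinch or a pinwheel. For nondegenerate vector fields, it suffices to check that quadrilaterals in codimension two are planar and convex. In general, obstructions of arbitrarily high codimension must be considered. Exactness for all vector fields is a combinatorial property of the regions, and for locally connected regions it means that any two that touch share a wall. When the reformulation is exact, the step DCS and Stewart's DCS describe the same state trajectories. Linearly dependent switching gradients are not covered by these results.
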